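\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\LQ}{L^\infty(Q)}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}

\title{Sharp Maximum Norm Rates for Optimal Control\\ of the Cattaneo Model in Dimensions One to Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tracking-type optimal control of the Cattaneo equation on bounded Lipschitz domains of dimension $d\le3$, with a fixed positive control cost, as the delay time $\tau$ tends to zero. Blauth, Pinnau, Andres and Totzeck proved linear convergence to the problem for the heat equation in Hilbert norms, and their experiments suggested the same rate in the maximum norm. We show that, under the hypotheses of their theorem, the sharp worst-case maximum norm rate of the optimal states is $\tau$, $\tau|\log\tau|^{1/2}$ and $\tau^{3/4}$ for $d=1,2,3$. The last rate becomes $\tau^{5/6}$ for zero initial data. In a setting that covers their experiments (constant control bounds or none, a Lipschitz target, regular initial data) we prove the linear rate for the optimal states. We also prove it for the optimal controls, except when $d=3$, the terminal tracking term is present, and the terminal target does not vanish on the boundary. For that case we construct a convex domain and a smooth target whose unconstrained optimal control is unbounded for every small $\tau$.
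\end{abstract}

\section{Introduction}

Cattaneo's law \cite{Cattaneo} lets the heat flux respond to the temperature gradient with a delay $\tau>0$. On a bounded Lipschitz domain $\Omega\subset\R^d$, with $Q=(0,T)\times\Omega$, we consider the resulting model
\begin{equation}\label{eq:cattaneo}
\tau y''+y'-\Delta y=u\ \text{ in }Q,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0,\quad y'(0)=y_1,
\end{equation}
where a prime denotes a time derivative. Its formal limit is the heat equation
\begin{equation}\label{eq:heat}
y'-\Delta y=u\ \text{ in }Q,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0.
\end{equation}
For a target $y_d$, a cost parameter $\lambda>0$ and $\nu\in\{0,1\}$, let $(y_\tau^*,u_\tau^*)$ solve
\begin{equation}\label{eq:ocp}
\min\ \frac12\|y-y_d\|_{L^2(Q)}^2+\frac{\nu\tau}{2}\|y(T)-y_d(T)\|_{L^2(\Omega)}^2+\frac\lambda2\|u\|_{L^2(Q)}^2
\quad\text{s.t. \eqref{eq:cattaneo} and }u\in\Uad.
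\end{equation}
Let $(y^*,u^*)$ solve the same problem with $\tau=0$ and the constraint \eqref{eq:heat}.

Building on \cite{Blauth}, Blauth, Pinnau, Andres and Totzeck \cite[Theorem~3.8]{BPAT} proved
\[
\|u_\tau^*-u^*\|_{L^2(Q)}+\|y_\tau^*-y^*\|_{L^2(0,T;H_0^1(\Omega))}\le C\tau
\]
for $\nu=1$, compatible data, and admissible sets that are bounded in $H^1(0,T;H^1(\Omega))$. In \cite[Section~4]{BPAT} they computed an unconstrained example on the unit square, whose target does not vanish on the boundary. On this evidence they suggested that the convergence may be linear in $\LQ$ too. That norm controls the peak temperature, which matters in the thermal therapies motivating the model.

We determine when this improvement is possible for $d\le3$. Table~\ref{tab} gives the answer under the hypotheses of their theorem (Assumption~\ref{ass:A}) and in a setting that covers their experiment (Assumption~\ref{ass:B}).

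\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Error in $\LQ$ & $d=1$ & $d=2$ & $d=3$\\
\midrule
\emph{Assumption~\ref{ass:A}}\\
\quad optimal states & $\tau$ & $\tau|\log\tau|^{1/2}$ & $\tau^{3/4}$\\
\quad optimal states, if $\Delta y_1\in L^2(\Omega)$ & $\tau$ & $\tau|\log\tau|^{1/2}$ & $\tau^{5/6}$\\
\quad optimal controls & $|\tau\log\tau|^{1/2}$ & $\infty$ & $\infty$\\
\midrule
\emph{Assumption~\ref{ass:B}}\\
\quad optimal states & $\tau$ & $\tau$ & $\tau$\\
\quad optimal controls, if $\nu=0$ or $y_d(T)|_{\partial\Omega}=0$ & $\tau$ & $\tau$ & $\tau$\\
\quad optimal controls, otherwise & $\tau$ & $\tau$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Rates for fixed $\lambda>0$. The entry $\infty$ means that, for suitable data, the error is infinite for all small $\tau$. None of the rates in the upper half can be improved. For the lower half see Remark~\ref{rem:saturation}.}
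\label{tab}
\end{table}

The linear rate fails for three different reasons.
\begin{itemize}
\item \emph{The admissible set.} For $d=2$, and for $d=3$ with zero initial data, the forward problem converges linearly and uniformly over the admissible controls. The optimal states need not. We construct one convex admissible set and one smooth target for which their error has exact order $\tau|\log\tau|^{1/2}$, respectively $\tau^{5/6}$, for all small $\tau$ (Theorem~\ref{thm:lower}).
\item \emph{The initial temperature.} For $d=3$, compatible data $y_0\in H^3(\Omega)$ limit the rate to $\tau^{3/4}$ (Theorem~\ref{thm:initial}).
\item \emph{The terminal term.} This term is used in \cite{BPAT} to obtain the linear rate. If the target has nonzero boundary values, it makes the boundary emit a wave. In a suitable convex domain in $\R^3$ this wave focuses and makes the unconstrained optimal control unbounded (Theorem~\ref{thm:focus}). For the same data and $\nu=0$, the controls converge linearly.
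\end{itemize}

The limit $\tau\to0$ of the forward problem is well studied in Hilbert norms, see, e.g., \cite{ChillHaraux,InuiMachihara}. Differences between damped wave and heat propagators were estimated in $L^\infty$ on $\R^d$ by Nishihara \cite{Nishihara} and Narazaki \cite{Narazaki}. Ikeda, Taniguchi and Wakasugi \cite{ITW} treat Dirichlet problems on arbitrary open sets, with data measured in $L^q$, $q\le2$, and in $L^2$-based Sobolev norms. Rescaling these norms costs negative powers of $\tau$, so we need estimates for bounded data instead. Limits of optimal controls under hyperbolic relaxation of phase field models are studied in \cite{ColliSprekels,CRS}. We know of no earlier upper or lower bound in the maximum norm for the solutions of \eqref{eq:ocp} as $\tau\to0$.

Several of our tools are classical. Kernel estimates by finite propagation speed and Gaussian bounds come from \cite{CGT,DOS}. The logarithm for $d=2$ arises as in the Brezis--Gallouet inequality \cite{BG}. The phase shift of a front at a caustic, and its tendency to turn jumps into logarithms, are familiar in geometrical acoustics \cite{Friedlander}. Perfect focusing as an obstruction to pointwise convergence is analysed in \cite{PinskyTaylor}.

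Section~\ref{sec:setting} introduces the solution operators and the two sets of assumptions. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. We conclude in Section~\ref{sec:conclusion}. The longer technical proofs are collected in Appendices~\ref{app:A} and~\ref{app:B}.

\subsection{Preliminaries \& Notations}

Throughout, $d\le3$ and $0<\tau\le\frac12$. The positive constants $c$ and $C$ may depend on $\Omega$, $T$, $\lambda$ and the data, but not on $\tau$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\|\cdot\|_{q\to p}$ for operator norms between such spaces, and $(\cdot,\cdot)_Q$ for the scalar product of $L^2(Q)$. We abbreviate $L^p(0,T;L^q(\Omega))$ by $L^p(L^q)$, and similarly for other spaces. We set $X=H^1(0,T;H^1(\Omega))$ and $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. Recall that $H^1(\Omega)\hookrightarrow L^6(\Omega)$.

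Let $A=-\Delta$ with $D(A)=\{f\in H_0^1(\Omega):\Delta f\in L^2(\Omega)\}$, and let $\|f\|_{H_0^1}=\|A^{1/2}f\|_2$. The kernel $\Gamma_t$ of $e^{-tA}$ increases with the domain and satisfies (see \cite{Davies})
\begin{equation}\label{eq:gauss}
0<\Gamma_t(x,z)\le(4\pi t)^{-d/2}e^{-|x-z|^2/(4t)},\qquad\text{so that}\qquad\|e^{-tA}\|_{q\to\infty}\le t^{-d/(2q)}.
\end{equation}
Since the semigroup decays exponentially, we get
$\|Ae^{-tA}f\|_\infty\le C\min\{t^{-3/4}\|Af\|_2,\,t^{-5/4}\|A^{1/2}f\|_2\}$ for all $t>0$. Integration over $t$ gives Agmon's inequality
\begin{equation}\label{eq:agmon}
\|f\|_\infty\le C\|A^{1/2}f\|_2^{1/2}\|Af\|_2^{1/2},\qquad f\in D(A).
\end{equation}
Weak solutions of $z''+Az=f$ are unique in $L^2(H_0^1)\cap H^1(L^2)\cap H^2(H^{-1})$ and propagate with speed one \cite[Section~7.2]{Evans}. An integration by parts in Duhamel's formula shows that
\begin{equation}\label{eq:wavereg}
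f\in H^1(L^2),\quad z(0)\in D(A),\quad z'(0)\in H_0^1(\Omega)\qquad\Longrightarrow\qquad z\in C(D(A))\subset\LQ.
\end{equation}
This holds on any bounded time interval.

\section{The State Equations and Optimal Control}\label{sec:setting}

\subsection{Solution Operators}

For $s,\xi\ge0$, let $K(s,\xi)$ solve $K_{ss}+K_s+\xi K=0$ with $K(0,\xi)=0$ and $K_s(0,\xi)=1$. We set
\[
R(s,\xi)=\int_0^s\big(K(\sigma,\xi)-e^{-\sigma\xi}\big)\dd\sigma,\qquad K_\tau(t)=K(t/\tau,\tau A),\qquad R_\tau(t)=R(t/\tau,\tau A).
\]

\begin{Lemma}\label{lem:symbols}
For $s\ge0$ and $m=0,1,2$,
\begin{align}
|\partial_\xi^mK|+|\partial_\xi^mR|&\le C(1+s)^me^{-s\xi/10}&&\text{if }0\le\xi\le1,\label{eq:low}\\
\xi^{1/2}|\partial_\xi^mK|+\xi|\partial_\xi^mR|&\le C\xi^{-m/2}e^{-s/10}&&\text{if }\xi\ge\tfrac18.\label{eq:high}
\end{align}
Moreover, $|K+R|\le C(\xi+s\xi e^{-s\xi})$ if $0\le\xi\le\frac18$.
\end{Lemma}
\begin{proof}
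See Appendix~\ref{app:symbols}.
\end{proof}

For zero initial data, the solution operators of \eqref{eq:cattaneo} and \eqref{eq:heat} are
\[
S_\tau f(t)=\int_0^tK_\tau(t-s)f(s)\dd s,\qquad S_0f(t)=\int_0^te^{-(t-s)A}f(s)\dd s.
\]
Their adjoints $S_\tau^*$ and $S_0^*$ in $L^2(Q)$ arise by reversing time, so they satisfy the corresponding estimates. For $y_0\in D(A)$, the states belonging to a control $u$ are
\begin{equation}\label{eq:G}
G_\tau(u)=y_0+\tau K_\tau y_1+S_\tau(u+\Delta y_0),\qquad G_0(u)=y_0+S_0(u+\Delta y_0).
\end{equation}
Since $\tau R_\tau'(t)=K_\tau(t)-e^{-tA}$, we have for $f\in H^1(L^2)$
\begin{equation}\label{eq:difference}
(S_\tau-S_0)f(t)=\tau R_\tau(t)f(0)+\tau\int_0^tR_\tau(t-s)f'(s)\dd s.
\end{equation}
Lemma~\ref{lem:symbols} and the energy identity for \eqref{eq:cattaneo} give
\begin{equation}\label{eq:energy}
\begin{gathered}
\|K_\tau(t)\|_{2\to2}+\|R_\tau(t)\|_{2\to2}\le C,\\
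\|K_\tau(t)g\|_{H_0^1}\le C\tau^{-1/2}\|g\|_2,\qquad\|S_\tau f(t)\|_{H_0^1}\le\|f\|_{L^2(Q)}.
\end{gathered}
\end{equation}

\subsection{Optimal Control Problems}

The first assumption is that of \cite[Theorem~3.8]{BPAT}, but we allow both values of $\nu$.

\begin{Assumption}\label{ass:A}
We have $y_0\in H^3(\Omega)\cap H_0^1(\Omega)$, $\bar u\in H^1(\Omega)$, $y_1=\Delta y_0+\bar u\in H_0^1(\Omega)$ and $y_d\in H^1(H_0^1)$. For some $M>0$, the set $\Uad$ is a nonempty, convex, weakly closed subset of
\[
\hat U=\{u\in X:\|u\|_X\le M,\ u(0)=\bar u\}.
\]
\end{Assumption}

\begin{Assumption}\label{ass:B}
We have $y_0,y_1\in D(A)$ and $\Delta y_0\in L^\infty(\Omega)$, and $y_d$ is Lipschitz continuous on $\overline Q$. For constants $-\infty\le u_a<u_b\le\infty$,
\[
\Uad=\{u\in L^2(Q):u_a\le u\le u_b\}.
\]
\end{Assumption}

The experiment in \cite{BPAT} has homogeneous initial data, a moving Gaussian target and no control constraints. It falls under Assumption~\ref{ass:B} once its control space $X$ is replaced by the closure $L^2(Q)$.

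Under either assumption, $\Uad$ is closed and convex in $L^2(Q)$, so the optimal controls exist and are unique. The gradient of the reduced cost at $u$ is $p_\tau(u)+\lambda u$, with the adjoint state
\begin{equation}\label{eq:adjoint}
p_\tau(u)=S_\tau^*\big(G_\tau(u)-y_d\big)+\nu\tau K_\tau(T-\cdot)\big(G_\tau(u)(T)-y_d(T)\big).
\end{equation}
We write $p_\tau^*=p_\tau(u_\tau^*)$ and $p^*=S_0^*(y^*-y_d)$. Under Assumption~\ref{ass:B}, the optimality conditions read
\begin{equation}\label{eq:projection}
u_\tau^*=P(-p_\tau^*/\lambda),\qquad u^*=P(-p^*/\lambda),
\end{equation}
where $P$ is the projection of $\R$ onto the interval with endpoints $u_a$ and $u_b$.

\begin{Lemma}\label{lem:regularity}
Under Assumption~\ref{ass:B}, we have $y^*,p^*\in H^1(H_0^1)\cap C(D(A))$ and $u^*\in H^1(L^6)\cap C(L^\infty)$.
\end{Lemma}
\begin{proof}
If $f\in H^1(L^2)$, then $(S_0f)'=e^{-tA}f(0)+S_0f'$ lies in $L^2(H_0^1)\cap C(L^2)$. Hence $S_0f\in H^1(H_0^1)\cap C(D(A))$. As $y^*-y_d\in H^1(L^2)$, this gives the claim for $p^*$. The claim for $u^*$ follows from \eqref{eq:projection} and \eqref{eq:agmon}, and the one for $y^*$ then follows from \eqref{eq:G}.
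\end{proof}

We need the $L^2$ estimate of \cite{BPAT} in both settings. It follows from a standard perturbation argument.

\begin{Lemma}\label{lem:L2}
Under Assumption~\ref{ass:A} or~\ref{ass:B}, we have $\|u_\tau^*-u^*\|_{L^2(Q)}\le C\tau$.
\end{Lemma}
\begin{proof}
The two variational inequalities and the strong convexity of the cost give
\[
\lambda\|u_\tau^*-u^*\|_{L^2(Q)}\le\|p_\tau(u^*)-p^*\|_{L^2(Q)}.
\]
In both settings, $u^*$ and $y^*-y_d$ lie in $H^1(L^2)$. By \eqref{eq:G}--\eqref{eq:energy}, both $G_\tau(u^*)-y^*$ and $(S_\tau^*-S_0^*)(y^*-y_d)$ are $O(\tau)$ in $C(L^2)$. Inserting this in \eqref{eq:adjoint} proves the claim.
\end{proof}

\section{Asymptotic Analysis}\label{sec:upper}

All upper bounds rest on the following maximum norm estimates.

\begin{Lemma}\label{lem:prop}
The following hold uniformly in $t>0$ and $\tau$.
\begin{enumerate}
\item[(i)] $\|K_\tau(t)g\|_\infty+\|R_\tau(t)g\|_\infty$ is bounded by $C\tau^{-1/2}\|g\|_2^{1/2}\|g\|_{H_0^1}^{1/2}$ and by $C\tau^{-1/4}\|g\|_{H_0^1}$ if $g\in H_0^1(\Omega)$, and by $C\|Ag\|_2$ if $g\in D(A)$.
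\item[(ii)] $\|S_\tau f\|_{\LQ}\le C\big(\|f\|_{L^\infty(L^2)}+\tau\|f\|_{L^\infty(H_0^1)}\big)$.
\item[(iii)] If $d\le2$, then $\|(K_\tau(t)+R_\tau(t))g\|_\infty\le C\|g\|_{H_0^1}$.
\item[(iv)] $\|R_\tau(t)\|_{q\to\infty}\le Ct^{-d/(2q)}$ for $2\le q\le\infty$.
\item[(v)] Let $g$ be Lipschitz continuous on $\overline\Omega$. If $d\le2$ or $g|_{\partial\Omega}=0$, then $\|K_\tau(t)g\|_\infty\le C(g)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

\subsection{Convergence of the States}

Since $t^{-d/12}\in L^2(0,T)$, formula \eqref{eq:difference} and Lemma~\ref{lem:prop}(iv) with $q=6$ give
\begin{equation}\label{eq:duhamel}
\|(S_\tau-S_0)f-\tau R_\tau f(0)\|_{\LQ}\le C\tau\|f'\|_{L^2(L^6)}.
\end{equation}

\begin{Theorem}\label{thm:forward}
Under Assumption~\ref{ass:A}, we have uniformly for $u\in\hat U$
\begin{equation}\label{eq:forward}
\|G_\tau(u)-G_0(u)-\tau(K_\tau+R_\tau)y_1\|_{\LQ}\le C\tau.
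\end{equation}
Hence $\|G_\tau(u)-G_0(u)\|_{\LQ}$ is $O(\tau)$ if $d\le2$ or $y_1\in D(A)$, and $O(\tau^{3/4})$ in any case.
\end{Theorem}
\begin{proof}
Apply \eqref{eq:duhamel} to $f=u+\Delta y_0$, for which $f(0)=y_1$, and use \eqref{eq:G}. The last statement follows from Lemma~\ref{lem:prop}(i) and (iii).
\end{proof}

\subsection{Convergence of the Optimal Pairs for Bounded Admissible Sets}

We set
\[
\rho_1(\tau)=\tau,\qquad\rho_2(\tau)=\tau|\log\tau|^{1/2},\qquad\rho_3(\tau)=\tau^{5/6}.
\]

\begin{Theorem}\label{thm:upperA}
Under Assumption~\ref{ass:A},
\begin{equation}\label{eq:upperA}
\|y_\tau^*-y^*-\tau(K_\tau+R_\tau)y_1\|_{\LQ}\le C\rho_d(\tau).
\end{equation}
Hence $\|y_\tau^*-y^*\|_{\LQ}$ is $O(\rho_d(\tau))$ if $d\le2$ or $y_1\in D(A)$, and $O(\tau^{3/4})$ in any case. If $d=1$, then also $\|u_\tau^*-u^*\|_{\LQ}\le C|\tau\log\tau|^{1/2}$.
\end{Theorem}
\begin{proof}
Let $v=u_\tau^*-u^*$, so that $\|v\|_{L^2(Q)}\le C\tau$, $\|v\|_X\le2M$ and $v(0)=0$. We have
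\[
y_\tau^*-y^*=G_\tau(u_\tau^*)-G_0(u_\tau^*)+S_0v.
\]
By Theorem~\ref{thm:forward}, the claims on the states follow once $\|S_0v\|_{\LQ}\le C\rho_d(\tau)$.

Extend $v$ by zero to negative times. Fix $t\in[0,T]$ and $\sigma\in(0,1)$, and let $m$ be the mean of $v$ over $(t-\sigma,t)$. Then $\|m\|_2\le C\tau\sigma^{-1/2}$, and $\|v(t-s)-m\|_6\le C\sigma^{1/2}$ for $0<s<\sigma$. We split
\[
S_0v(t)=\int_\sigma^{T+1}e^{-sA}v(t-s)\dd s+\int_0^\sigma e^{-sA}m\dd s+\int_0^\sigma e^{-sA}\big(v(t-s)-m\big)\dd s.
\]
From \eqref{eq:gauss} and the Cauchy--Schwarz inequality we obtain
\[
\|S_0v(t)\|_\infty\le C\tau\Big(\int_\sigma^{T+1}s^{-d/2}\dd s\Big)^{1/2}+C\tau\sigma^{1/2-d/4}+C\sigma^{3/2-d/12}.
\]
Choosing $\sigma=\tau$ for $d\le2$ and $\sigma=\tau^{2/3}$ for $d=3$ gives the required bound.

For $d=1$, expand $v$ in the orthonormal cosine basis of the rectangle $Q$, indexed by $j,n\ge1$. Then
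\[
\sum_{j,n}(1+\tau^2j^2n^2)|v_{jn}|^2\le C\big(\|v\|_{L^2(Q)}^2+\tau^2\|v\|_X^2\big)\le C\tau^2,
\]
while
\[
\sum_{j,n}(1+\tau^2j^2n^2)^{-1}\le C\sum_j\min\{(\tau j)^{-1},(\tau j)^{-2}\}\le C\tau^{-1}|\log\tau|.
\]
The basis is uniformly bounded, so the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Linear Convergence of the Optimal Pairs for Pointwise Constraints}

\begin{Theorem}\label{thm:upperB}
Under Assumption~\ref{ass:B},
\begin{equation}\label{eq:upperB}
\|y_\tau^*-y^*\|_{\LQ}+\|p_\tau^*-p^*+\nu\tau K_\tau(T-\cdot)y_d(T)\|_{\LQ}\le C\tau.
\end{equation}
If $d\le2$, or $\nu=0$, or $y_d(T)|_{\partial\Omega}=0$, then also $\|u_\tau^*-u^*\|_{\LQ}\le C\tau$.
\end{Theorem}
\begin{proof}
With $v=u_\tau^*-u^*$ and $e=y_\tau^*-y^*$, we have
\begin{align}
e&=\big(G_\tau(u^*)-y^*\big)+S_\tau v,\label{eq:e}\\
p_\tau^*-p^*&=(S_\tau^*-S_0^*)(y^*-y_d)+S_\tau^*e+\nu\tau K_\tau(T-\cdot)\big(e(T)+y^*(T)-y_d(T)\big).\label{eq:p}
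\end{align}
By Lemma~\ref{lem:regularity}, the functions $u^*+\Delta y_0$ and $y^*-y_d$ lie in $H^1(L^6)\cap C(L^\infty)$. Therefore the first terms on the right of \eqref{eq:e} and \eqref{eq:p} are $O(\tau)$ in $\LQ$. Here we use \eqref{eq:duhamel}, Lemma~\ref{lem:prop}(iv) with $q=\infty$, and Lemma~\ref{lem:prop}(i) for $y_1$.

By Lemma~\ref{lem:L2} and \eqref{eq:energy}, it follows successively from \eqref{eq:e}, \eqref{eq:p} and \eqref{eq:projection} that $e$, $p_\tau^*-p^*$ and $v$ are $O(\tau)$ in $C(L^2)$. Also by \eqref{eq:energy}, $y_\tau^*$ and $p_\tau^*$ are bounded in $C(H_0^1)$. Since $P-P(0)$ is Lipschitz and vanishes at zero, both $e$ and $v$ are bounded in $L^\infty(H_0^1)$.

Lemma~\ref{lem:prop}(ii) now shows that $S_\tau v$ and $S_\tau^*e$ are $O(\tau)$ in $\LQ$. The first and third bounds of Lemma~\ref{lem:prop}(i) give
\[
\|K_\tau(t)e(T)\|_\infty+\|K_\tau(t)y^*(T)\|_\infty\le C.
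\]
This proves \eqref{eq:upperB}. The last statement follows from Lemma~\ref{lem:prop}(v) and \eqref{eq:projection}.
\end{proof}

\begin{Remark}\label{rem:saturation}
The errors satisfy $e'-\Delta e=v-\tau(y_\tau^*)''$. If both are $o(\tau)$, we may divide by $\tau$ and pass to the limit in distributions to get $(y^*)''=0$. So the optimal pair cannot converge faster than linearly unless $y^*$ is affine in time.
\end{Remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{The Loss Caused by the Admissible Set}

The delay moves the optimal control by $O(\tau)$ in a smooth direction. We build an admissible set in which any such move forces a concentrated profile to appear as well. Let $\eps_k=2^{-k}$.

\begin{Lemma}\label{lem:transfer}
Let $h_k\in X$, $k\ge k_0\ge1$, be nonnegative, vanish for $t\le T/2$, and satisfy
\begin{equation}\label{eq:budget}
\sup_k\big(\|h_k\|_{L^2(Q)}+\eps_k\|h_k\|_X\big)<\infty.
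\end{equation}
Let $y_0=y_1=\bar u=0$. Then there are $y_d\in C_0^\infty(Q)$ and $\Uad$ satisfying Assumption~\ref{ass:A} such that $u^*=y^*=0$ and, for every sufficiently small $\tau$,
\begin{enumerate}
\item[(a)] $\|y_\tau^*\|_{\LQ}\ge c\tau$,
\item[(b)] $u_\tau^*\ge c\tau h_k-C\tau$ a.e.\ in $Q$ for some $k$ with $c\tau\le\eps_k\le4\tau$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Take $\psi\in C_0^\infty((0,T/2)\times\Omega)$ with $\|\psi\|_{L^2(Q)}=1$, and set $y_d=\psi'+\Delta\psi$. The functions $\psi$ and $S_0^*\psi''$ are linearly independent. Otherwise $\psi''+\kappa(\psi'+\Delta\psi)=0$ for some $\kappa\in\R$, which the Fourier transform rules out for a nonzero function of compact support. Hence there is $\phi\in C_0^\infty(Q)$ with
\[
(\psi,\phi)_Q=0,\qquad(\psi'',S_0\phi)_Q=1.
\]
We define
\[
v_k=\eps_k(\phi+h_k)+\eps_k^2\psi,\qquad\Uad=\Big\{\sum_{k\ge k_0}\theta_kv_k:\ \theta_k\ge0,\ \sum_{k\ge k_0}\theta_k\le1\Big\}.
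\]
This set is convex and bounded in $X$, and its elements vanish at $t=0$. It is compact in $L^2(Q)$ because $\sum_k\|v_k\|_{L^2(Q)}<\infty$. Thus it is weakly closed in $X$, and Assumption~\ref{ass:A} holds.

Since $y_d(T)=0$, the reduced cost $\hat J_\tau$ satisfies, for $\tau\ge0$,
\[
L_\tau(u)\le\hat J_\tau(u)-\hat J_\tau(0)\le L_\tau(u)+C\|u\|_{L^2(Q)}^2,\qquad L_\tau(u):=-(y_d,S_\tau u)_Q.
\]
Testing the state equation with $\psi$ gives
\[
L_\tau(u)=(\psi,u)_Q-\tau(\psi'',S_\tau u)_Q.
\]
Both scalar products vanish for $u=h_k$, because $h_k$ and $S_\tau h_k$ vanish for $t\le T/2$. In particular $L_0(v_k)=\eps_k^2>0$, so $u^*=0$ and $y^*=0$.

By \eqref{eq:difference}, the numbers $(\psi'',S_\tau\phi)_Q$ and $L_\tau(\psi)$ lie in $[\frac12,2]$ for small $\tau>0$. Therefore
\[
\hat J_\tau(v_k)-\hat J_\tau(0)\le-\tfrac12\tau\eps_k+C_0\eps_k^2
\]
with a constant $C_0$. For $\tau/(8C_0)<\eps_k\le\tau/(4C_0)$, the right-hand side is at most $-4c_0\tau^2$, where $c_0=1/(128C_0)$. Writing $u_\tau^*=\sum_k\theta_kv_k$, we conclude that
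\begin{equation}\label{eq:weights}
\sum_k\theta_k\eps_k\big(2\tau-\tfrac12\eps_k\big)\ge-L_\tau(u_\tau^*)\ge4c_0\tau^2.
\end{equation}
Let $m_j=\sum_k\theta_k\eps_k^j$. Then \eqref{eq:weights} gives $m_1\ge2c_0\tau$ and $m_2\le4\tau m_1$. As $m_1^2\le m_2$, we get $m_1\le4\tau$ and $m_2\le16\tau^2$. Hence $(\psi'',y_\tau^*)_Q\ge\frac12m_1-Cm_2\ge c\tau$, which proves (a).

In \eqref{eq:weights}, the terms with $\eps_k>4\tau$ are nonpositive, and those with $\eps_k<c_0\tau$ add up to at most $2c_0\tau^2$. The number of remaining terms is bounded independently of $\tau$, and each is at most $2\theta_k\tau^2$. So one of them has $\theta_k\ge c$. Since all $h_j$ are nonnegative,
\[
u_\tau^*\ge\theta_k\eps_kh_k+m_1\phi+m_2\psi\ge c\tau h_k-C\tau,
\]
which proves (b).
\end{proof}

\begin{Theorem}\label{thm:lower}
Let $\Omega$ be any bounded Lipschitz domain of dimension $d\le3$, and let $y_0=y_1=\bar u=0$. There are $y_d\in C_0^\infty(Q)$ and $\Uad$ satisfying Assumption~\ref{ass:A} such that, for both values of $\nu$ and all sufficiently small $\tau$,
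\[
c\rho_d(\tau)\le\|y_\tau^*-y^*\|_{\LQ}\le C\rho_d(\tau).
\]
For the same data, $\|u_\tau^*-u^*\|_{\LQ}$ is at least $c|\tau\log\tau|^{1/2}$ if $d=1$, and infinite if $d=2,3$.
\end{Theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upperA}. For the lower bounds we apply Lemma~\ref{lem:transfer} with $k_0$ large. Fix $x_0\in\Omega$ and let $I_k=\mathbb Z\cap[k/3,2k/3]$.

\emph{The case $d=1$.} The bound for the states is (a). Take $0\le\beta\in C_0^\infty(\R)$ with $\beta(0)=1$, and set
\[
h_k(t,x)=k^{-1/2}2^{k/2}\sum_{j\in I_k}\beta\big(2^j(t-\tfrac34T)\big)\,\beta\big(2^{k-j}(x-x_0)\big).
\]
Each summand is bounded by $C$, and its derivatives $\partial_t$, $\partial_x$ and $\partial_t\partial_x$ are bounded by $C2^k$. The supports of the summands $j$ and $l$ meet in a set of area at most $C2^{-k-|j-l|}$. This gives \eqref{eq:budget}. Since $h_k(\frac34T,x_0)\ge c(k2^k)^{1/2}$, the bound for the controls follows from (b).

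\emph{The cases $d=2,3$.} Take a nonzero $0\le\eta\in C_0^\infty((1,2)\times B(0,1))$, and set for small $\sigma>0$
\[
\eta_\sigma(t,x)=\sigma^{-(d+2)/4}\,\eta\Big(\frac{T-t}{\sigma},\frac{x-x_0}{\sqrt\sigma}\Big).
\]
Scaling gives
\[
\|\eta_\sigma\|_{L^2(Q)}\le C,\qquad\|\eta_\sigma\|_X\le C\sigma^{-3/2},\qquad S_0\eta_\sigma(T,x_0)\ge c\sigma^{(2-d)/4}.
\]
For the last bound we compare with the heat kernel of $B(x_0,\sqrt\sigma)$. We define
\[
\tilde h_k=k^{-1/2}\sum_{j\in I_k}\eta_{2^{-j}}\quad\text{if }d=2,\qquad\qquad\tilde h_k=\eta_{2^{-2k/3}}\quad\text{if }d=3.
\]
The summands for $d=2$ have disjoint supports, so \eqref{eq:budget} holds for $\tilde h_k$ in both cases. The function $S_0\tilde h_k$ is continuous. At $(T,x_0)$ it is at least $ck^{1/2}$ if $d=2$, and at least $c2^{k/6}$ if $d=3$.

Finally, choose an unbounded $0\le\zeta\in H_0^1(\Omega)$ and let $h_k=\tilde h_k+\max\{t-T/2,0\}\zeta$. By (b), $u_\tau^*$ is unbounded. By Theorem~\ref{thm:forward}, (b) and the positivity of $S_0$,
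\[
y_\tau^*\ge S_0u_\tau^*-C\tau\ge c\tau S_0\tilde h_k-C\tau
\]
for some $k$ with $2^k\ge1/(4\tau)$. This gives the lower bound $c\rho_d(\tau)$.
\end{proof}

\subsection{The Loss Caused by the Initial Temperature}

\begin{Theorem}\label{thm:initial}
Let $d=3$ and $\bar u=0$, and let $\omega$ be a positive function with $\omega(\tau)=o(\tau^{3/4})$. There is $y_0\in H_0^3(\Omega)$ such that, with $y_1=\Delta y_0$ and for every $\Uad$ and $y_d$ satisfying Assumption~\ref{ass:A},
\[
\limsup_{\tau\to0}\ \omega(\tau)^{-1}\|y_\tau^*-y^*\|_{\LQ}=\infty.
\]
\end{Theorem}
\begin{proof}
We may assume $\omega(\tau)\ge\tau^{5/6}$. By Lemma~\ref{lem:prop}(i), the linear map
\[
\Lambda_\tau y_0=\tau(K_\tau+R_\tau)\Delta y_0=G_\tau(0)-G_0(0)
\]
is bounded from $H_0^3(\Omega)$ to $\LQ$. By \eqref{eq:upperA} and the uniform boundedness principle, it suffices to show that its norm is at least $c\tau^{3/4}$ for small $\tau$.

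Fix $x_0\in\Omega$ and a nonzero $0\le\zeta\in C_0^\infty(B(0,1))$. The functions $y_0=\tau^{3/4}\zeta((\cdot-x_0)/\sqrt\tau)$ are bounded in $H_0^3(\Omega)$. Consider the time $t=\tau$ and the shell $2\sqrt\tau<|x-x_0|<3\sqrt\tau$. There $G_\tau(0)$ vanishes, since \eqref{eq:cattaneo} has propagation speed $\tau^{-1/2}$. On the other hand $G_0(0)\ge c\tau^{3/4}$ there, by comparison with the heat kernel of $B(x_0,4\sqrt\tau)$ and scaling. Both states are continuous in time with values in $L^2(\Omega)$, so $\|\Lambda_\tau y_0\|_{\LQ}\ge c\tau^{3/4}$.
\end{proof}

\subsection{Unbounded Optimal Controls for a Smooth Target}

It remains to treat the case left out in Theorem~\ref{thm:upperB}. For $x\in\R^3$ we write
\[
\tilde x=(x_1,x_2),\qquad r=|\tilde x|,\qquad\varrho=|x-x_*|,\qquad x_*=(-1,0,0),
\]
and we consider the bounded convex domain
\[
\Omega_*=\{x\in\R^3:\ r<2,\ r+\varrho<4\}.
\]
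Its boundary is the cylinder $r=2$ near $x_-=(-2,0,0)$, and the surface $r+\varrho=4$ near $x_+=(\frac32,0,0)$. In this subsection, $\Omega\subset\Omega_*$ is any convex domain that coincides with $\Omega_*$ near $x_-$ and $x_+$. One may take $\Omega_*$ itself, or round it off to obtain a smooth boundary.

The geometry is chosen so that rays leaving the cylinder normally near $x_-$ cross the axis $r=0$, are reflected near $x_+$, and all meet at $x_*$ after travelling the distance $6$. A perfect focus alone would turn the kink carried by these rays into a bounded jump. The phase shift on the axis turns it into a logarithm.

\begin{Lemma}\label{lem:focus}
There is $g\in C^\infty(\overline\Omega)$ such that the solution of $w''+Aw=0$, $w(0)=0$, $w'(0)=g$ satisfies
\[
w(s,x)\ge c\log\frac1{|s-6|+|x-x_*|}-C\qquad\text{a.e.\ near }(6,x_*).
\]
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:B}.
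\end{proof}

\begin{Theorem}\label{thm:focus}
Let $\Omega$ and $g$ be as above, and let $\nu=1$, $\Uad=L^2(Q)$, $y_0=y_1=0$ and $y_d(t,x)=g(x)$. Then $u^*\in\LQ$, but
\[
u_\tau^*\notin\LQ\qquad\text{for every }\tau<\min\{1/2,\,T^2/36\}.
\]
More generally, for any Lipschitz function $f$ on $\overline Q$, the same holds for $y_d=f+\kappa g$ for all $\kappa\in\R$ with at most one exception.
\end{Theorem}
\begin{proof}
Let $y_d$ be any Lipschitz target. By Lemma~\ref{lem:regularity}, $u^*$ is bounded. By \eqref{eq:projection} and \eqref{eq:upperB}, so is
\[
u_\tau^*-\lambda^{-1}\tau K_\tau(T-\cdot)y_d(T).
\]
The function $z(s)=\sqrt\tau\,e^{s/(2\sqrt\tau)}K_\tau(\sqrt\tau s)y_d(T)$ lies in $C^1([0,7];L^2(\Omega))$ and solves
\[
z''+Az=\frac{z}{4\tau},\qquad z(0)=0,\qquad z'(0)=y_d(T).
\]
Let $w$ solve $w''+Aw=0$ with the same initial data. It does not depend on $\tau$, and $z-w$ is bounded on $(0,7)\times\Omega$ by \eqref{eq:wavereg}. Hence, if $w$ is unbounded in every neighbourhood of $(6,x_*)$, then $u_\tau^*$ is unbounded near $(T-6\sqrt\tau,x_*)\in Q$.

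For $y_d=g$, Lemma~\ref{lem:focus} shows that this is the case. For $y_d=f+\kappa g$, linearity and Lemma~\ref{lem:focus} show that $w$ cannot be bounded near $(6,x_*)$ for two different values of $\kappa$.
\end{proof}

\begin{Remark}
The logarithm enters $u_\tau^*$ with the factor $\lambda^{-1}\sqrt\tau\,e^{-3/\sqrt\tau}$, so for small $\tau$ one should not expect to see it on a fixed mesh. By Theorem~\ref{thm:upperB}, the optimal states in this example converge linearly in $\LQ$, and so do the controls if the terminal term is dropped.
\end{Remark}

\section{Conclusion and Outlook}\label{sec:conclusion}

The linear maximum norm rate suggested in \cite{BPAT} is correct for the problem computed there. Under the hypotheses of the convergence theorem in \cite{BPAT}, it holds for all optimal states only when $d=1$, and we have found the exact worst-case rates for $d=2,3$. For constant control bounds and regular data, the only obstruction is the terminal tracking term in three dimensions, and it can destroy uniform convergence of the controls altogether.

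Our admissible sets in Theorem~\ref{thm:lower} and our domain in Theorem~\ref{thm:focus} are built for the purpose. We have not determined the rate for $\Uad=\hat U$ itself, nor which three-dimensional domains admit the linear rate for all smooth targets when $\nu=1$. Dimensions $d\ge4$ are not treated either.

\appendix

\section{Proofs of Sections~\ref{sec:setting} and~\ref{sec:upper}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:symbols}}\label{app:symbols}

Integrating the equation for $K$ gives
\begin{equation}\label{eq:Rformula}
\xi R=e^{-s\xi}-K_s-K.
\end{equation}
For $0\le\xi\le\frac18$, let $a=\frac12(1-\sqrt{1-4\xi})$ and $b=1-a$. These are smooth in $\xi$, with $ab=\xi$, $a=\xi+a^2\le2\xi$ and $b-a\ge2^{-1/2}$. We have
\[
K=\frac{e^{-as}-e^{-bs}}{b-a},\qquad K_s+K=e^{-as}+aK,
\]
and therefore
\[
R=\frac ab\,s\int_0^1e^{-s(\xi+\theta a^2)}\dd\theta-\frac Kb.
\]
All decay rates here are at least $\xi$. This proves \eqref{eq:low} on $[0,\frac18]$. It also proves the bound for $K+R$, since $1-1/b=-a/b$.

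For $\xi\ge\frac18$, let $\omega^2=\xi-\frac14$. The functions
\[
K=e^{-s/2}\,\frac{\sin(s\omega)}{\omega},\qquad K_s+\tfrac12K=e^{-s/2}\cos(s\omega)
\]
are entire in $\xi$. Within distance $\frac1{100}$ of $[\frac18,1]$ we have $|\operatorname{Im}\omega|\le0.37$. By Cauchy's estimates, both functions and their first two $\xi$-derivatives are $O(e^{-s/10})$ on $[\frac18,1]$. For $\xi\ge1$, they are bounded by $C\xi^{-1/2}e^{-s/2}$ and $e^{-s/2}$, respectively, and each $\xi$-derivative multiplies these bounds by at most $C(1+s)\xi^{-1/2}$. Finally, $s^me^{-s\xi}\le C\xi^{-m}e^{-s/10}$ for $\xi\ge\frac18$. With \eqref{eq:Rformula} this proves \eqref{eq:high}, which implies \eqref{eq:low} on $[\frac18,1]$. \qed

\subsection{Proof of Lemma~\ref{lem:prop}}\label{app:prop}

We use a localized multiplier estimate of the type found in \cite{CGT,DOS}, and include its proof.

\begin{Lemma}\label{lem:multiplier}
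Let $F\in C^2([0,\infty))$ be supported in $[0,1]$, with $\sup|F|\le B$ and $\|F\|_{C^2}\le BN^2$ for some $N\ge1$. Then, for $h>0$, $g\in L^2(\Omega)$ and $x\in\Omega$,
\[
|F(h^2A)g(x)|\le CBh^{-d/2}\sum_{n\ge0}4^{-n}\|g\|_{L^2(\Omega\cap B(x,2^{n+1}Nh))}.
\]
In particular, $\|F(h^2A)\|_{\infty\to\infty}\le CBN^{d/2}$.
\end{Lemma}
\begin{proof}
Let $\Phi(z)=F(z^2)e^{z^2}$ and $\Gamma=\Gamma_{h^2}(x,\cdot)$. Then $F(h^2A)g(x)$ is the scalar product of $g$ with $\Psi=\Phi(h\sqrt A)\Gamma$, and $\|\Psi\|_2\le CBh^{-d/2}$ by \eqref{eq:gauss}.

Let $\chi$ be an even Schwartz function with integral one and Fourier transform supported in $[-1,1]$. For $\ell\ge1$, set $\Phi_\ell=\Phi*\ell\chi(\ell\,\cdot)$. Then $|\Phi_\ell|\le CB$, and $|\Phi-\Phi_\ell|\le CBN^2\ell^{-2}$ by Taylor's formula. The operator $\Phi_\ell(h\sqrt A)$ is a superposition of the operators $\cos(\sigma h\sqrt A)$ with $|\sigma|\le\ell$, so it enlarges supports by at most $\ell h$. Splitting $\Gamma$ at distance $\ell h$ from $x$ and using \eqref{eq:gauss}, we find
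\[
\|\Psi\|_{L^2(\Omega\setminus B(x,2\ell h))}\le CBh^{-d/2}\big(N^2\ell^{-2}+e^{-\ell^2/8}\big).
\]
Now take $\ell=2^nN$ and apply the Cauchy--Schwarz inequality on dyadic annuli. The last claim follows because $\sum_n4^{-n}2^{nd/2}<\infty$ for $d\le3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prop}]
We write $s=t/\tau$.

(i) By Lemma~\ref{lem:symbols}, $|K|+|R|\le C\min\{1,\xi^{-1/2}\}$. So $f=K_\tau(t)g$ and $f=R_\tau(t)g$ satisfy
\[
\|A^{j/2}f\|_2\le C\min\big\{\|A^{j/2}g\|_2,\ \tau^{-1/2}\|A^{(j-1)/2}g\|_2\big\},\qquad j=1,2.
\]
The three bounds follow from \eqref{eq:agmon}.

(ii) Split the spectrum at $\tau A=1$. By \eqref{eq:low}, the lower part of $K_\tau(t)$ is $e^{-tA/10}$ times a uniformly bounded operator on $L^2(\Omega)$. By \eqref{eq:high}, the upper part satisfies the first bound of (i) with an extra factor $e^{-s/10}$. Hence
\[
\|K_\tau(t)g\|_\infty\le Ct^{-d/4}\|g\|_2+C\tau^{-1}e^{-t/(10\tau)}\big(\|g\|_2+\tau\|g\|_{H_0^1}\big).
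\]
Integration in time gives the claim.

(iii) Let $\Pi_j$ be the spectral projection of $A$ onto $[2^j,2^{j+1})$. The spectrum is bounded away from zero, so for $d\le2$ we get from \eqref{eq:gauss} that
\[
\|\Pi_jf\|_\infty\le C2^{jd/4}\|\Pi_jf\|_2\le C\|\Pi_jf\|_{H_0^1}.
\]
It thus suffices to bound $\sum_j\sup\{|K+R|(s,\xi):2^j\tau\le\xi<2^{j+1}\tau\}$. This sum is bounded uniformly in $s$ and $\tau$, since Lemma~\ref{lem:symbols} gives
\[
|K+R|\le C\big(\min\{\xi,\xi^{-1/2}\}+s\xi e^{-s\xi}\big).
\]

For (iv) and (v) we use a common decomposition. Let $\varphi_0$ be smooth, equal to one on $[0,\frac12]$ and to zero on $[1,\infty)$. Then $\varphi(\eta)=\varphi_0(\eta)-\varphi_0(4\eta)$ is supported in $[\frac18,1]$. Choose $j_0\le0$ with $4^{j_0}\le(1+s)^{-1}<4^{j_0+1}$. For $Y\in\{K,R\}$ we have, strongly in $L^2(\Omega)$,
\[
Y(s,\tau A)=\sum_{j\ge j_0}F_j(h_j^2A),\qquad h_j=2^{-j}\sqrt\tau,\qquad F_j(\eta)=\varphi(\eta)Y(s,4^j\eta),
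\]
where $\varphi$ is replaced by $\varphi_0$ for $j=j_0$.

For $j_0\le j\le0$, let $t_j=4^j(1+s)>\frac14$. By \eqref{eq:low}, $\|F_j\|_{C^2}\le Ct_j^2e^{-t_j/80}$. Lemma~\ref{lem:multiplier} with $N=1$ shows that the sum of these terms is uniformly bounded on $L^\infty(\Omega)$. For $j\ge1$, estimate \eqref{eq:high} allows us to apply Lemma~\ref{lem:multiplier} with
\begin{equation}\label{eq:BN}
N=2^j,\qquad B=C4^{-j}\ \text{ if }Y=R,\qquad B=C2^{-j}\ \text{ if }Y=K.
\end{equation}

(iv) The case $q=\infty$ follows from \eqref{eq:BN}, as $\sum_{j\ge1}4^{-j}2^{jd/2}<\infty$. For $q=2$, Lemma~\ref{lem:symbols} gives $|R|\le C(1+s\xi)^{-1}$. Moreover,
\[
\|(1+tA)^{-1}\|_{2\to\infty}\le\int_0^\infty e^{-\sigma}(\sigma t)^{-d/4}\dd\sigma\le Ct^{-d/4}.
\]
The Riesz--Thorin theorem gives the remaining cases.

(v) Let $L$ be the Lipschitz constant of $g$, let $\gamma=\max_{\partial\Omega}|g|$, and set $g_h=g-e^{-h^2A}g$. We claim that
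\begin{equation}\label{eq:barrier}
|g_h(x)|\le CLh+C\gamma\min\{1,h^2\delta(x)^{-2}\}.
\end{equation}
Fix $x\in\Omega$. The function $(t,z)\mapsto e^{-tA}g(z)-g(x)$ solves the heat equation. Its modulus is at most $L|z-x|$ initially and at most $L|z-x|+\gamma$ on the lateral boundary. The function $b(t,z)=|z-x|^2+2dt$ solves the heat equation too. By the maximum principle,
\[
|e^{-tA}g(z)-g(x)|\le L(h+b/h)+\gamma\min\{1,b\,\delta(x)^{-2}\},
\]
where the two entries of the minimum are treated separately. Evaluation at $(h^2,x)$ gives \eqref{eq:barrier}.

As $\Omega$ is Lipschitz, the set $\{z\in\Omega\cap B(x,\ell):\delta(z)<\eps\}$ has measure at most $C\eps\ell^{d-1}$ for all $\eps,\ell>0$. So \eqref{eq:barrier} implies
\[
\|g_h\|_{L^2(\Omega\cap B(x,\ell))}\le C\ell^{d/2}\big(Lh+\gamma(h/\ell)^{1/2}\big).
\]
For $j\ge1$ we have $F_j(h_j^2A)g=\tilde F_j(h_j^2A)g_{h_j}$, where $\tilde F_j(\eta)=F_j(\eta)/(1-e^{-\eta})$ also satisfies \eqref{eq:BN}. Lemma~\ref{lem:multiplier} now yields
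\[
\|F_j(h_j^2A)g\|_\infty\le C2^{j(d/2-1)}\big(L2^{-j}+\gamma2^{-j/2}\big).
\]
This is summable over $j\ge1$ if $d\le2$, and also if $d=3$ and $\gamma=0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:focus}}\label{app:B}

We construct an explicit function $W$ with a logarithmic singularity and show that $w-W$ is bounded. Let $I=(0,\frac{13}2)$ and $\Box=\partial_s^2-\Delta$, and let $e_1$ denote the first unit vector. By convexity, the open segment between $x_-$ and $x_+$ lies in $\Omega$. In particular, $0$ and $x_*$ are interior points.

\medskip\noindent
\emph{Step 1: Incident and reflected waves.}
Let $\eps>0$ be small. Let $b_0,b_1\in C^\infty(S^1\times\R;\mathbb C)$ be supported within distance $\eps$ of $(e_1,0)$, and let $a_0,a_1\in C^\infty(S^2;\mathbb C)$ be supported within distance $\eps$ of $-e_1$. For $k\ge1$ we set
\begin{align*}
U_k(x)&=e^{i\pi/4}\Big(\frac k{2\pi}\Big)^{1/2}\int_{S^1}(b_0+k^{-1}b_1)(\theta,x_3)\,e^{-ik(2+\tilde x\cdot\theta)}\dd\theta,\\
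V_k(x)&=-\frac k{2\pi}\int_{S^2}(a_0+k^{-1}a_1)(\omega)\,e^{-ik(6+(x-x_*)\cdot\omega)}\dd\omega,
\end{align*}
and we define
\[
W(s,x)=\re\int_1^\infty e^{iks}\big(U_k(x)-V_k(x)\big)k^{-2}\dd k.
\]
We have $(\Delta+k^2)V_k=0$ and $(\Delta+k^2)U_k=\partial_3^2U_k$. The method of stationary phase \cite[Section~7.7]{Hormander} gives
\[
|U_k|+k^{-1}|\nabla U_k|+|\partial_3^2U_k|\le Cr^{-1/2},\qquad|V_k|+k^{-1}|\nabla V_k|\le C\varrho^{-1}.
\]
Both majorants lie in $L^2(\Omega)$. Plancherel's theorem in $s$ therefore shows that
\begin{equation}\label{eq:Wreg}
W\in H^1(I\times\Omega),\qquad\Box W\in H^1(I;L^2(\Omega)).
\end{equation}

\medskip\noindent
\emph{Step 2: Choice of the amplitudes.}
Let $\mathcal N=\{x\in\Omega:\delta(x)<\eps\}$, and put $\theta(x)=\tilde x/r$ and $\omega(x)=(x_*-x)/\varrho$. On $\mathcal N$, the function $\varrho$ is bounded away from zero, and so is $r$ wherever $|x_3|\le\eps$. The phases have the nondegenerate stationary points $\pm\theta(x)$ and $\pm\omega(x)$. Stationary phase with parameters gives, on $\overline{\mathcal N}$,
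\begin{equation}\label{eq:expansion}
U_k-V_k=\sum_{j=0}^1k^{-j}\Big(\alpha_je^{-ik(2-r)}+\beta_je^{-ik(2+r)}-\gamma_je^{-ik(6-\varrho)}+\mu_je^{-ik(6+\varrho)}\Big)+E_k,
\end{equation}
with smooth coefficients and $\|E_k\|_{C^m(\overline{\mathcal N})}\le C_mk^{m-2}$ for all $m$. The leading coefficients are
\begin{equation}\label{eq:leading}
\alpha_0=r^{-1/2}b_0(-\theta(x),x_3),\qquad\beta_0=i\,r^{-1/2}b_0(\theta(x),x_3),\qquad\gamma_0=i\,\varrho^{-1}a_0(\omega(x)).
\end{equation}
The factor $i$ in $\beta_0$ is the phase shift on the axis. The coefficients $\alpha_1,\beta_1,\gamma_1$ are given by the same formulas with $b_1,a_1$ in place of $b_0,a_0$, plus terms that are linear in the derivatives of $b_0$, respectively $a_0$, at the same point. The $\mu_j$ are formed in the same way from $a_0,a_1$ at $-\omega(x)$.

As $\eps\to0$, the possible supports of $\alpha_j,\mu_j$ in $\overline{\mathcal N}$ shrink to $x_-$, and those of $\beta_j,\gamma_j$ shrink to $x_+$. We fix $\eps$ so small that
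\begin{itemize}
\item on the first supports, $\varrho\ge\frac34$ and $\partial\Omega$ is given by $r=2$;
\item on the second supports, $\partial\Omega$ is given by $2+r=6-\varrho$.
\end{itemize}
The map $x\mapsto(-\theta(x),x_3)$ is a local diffeomorphism from $\partial\Omega$ to $S^1\times\R$ near $x_-$. The map $x\mapsto\omega(x)$ is one from $\partial\Omega$ to $S^2$ near $x_+$. Choose $b_0\ge0$ with $b_0(e_1,0)>0$ and sufficiently small support. We can then choose first $b_1$, next $a_0$, and finally $a_1$, all with the required supports, such that
\begin{equation}\label{eq:matching}
\alpha_1=0,\qquad\gamma_0=\beta_0,\qquad\gamma_1=\beta_1\qquad\text{on }\partial\Omega.
\end{equation}
By \eqref{eq:leading}, $a_0$ is real, nonnegative and not identically zero.

\medskip\noindent
\emph{Step 3: Boundary values.}
For $j=0,1$, let $f_j(\sigma)=\int_1^\infty e^{ik\sigma}k^{-2-j}\dd k$. These functions are smooth for $\sigma\ne0$, and $f_j\in H^{1+j}(\R)$. Moreover,
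\[
\re f_0(\sigma)=1-\frac\pi2|\sigma|+\int_0^1\frac{1-\cos k\sigma}{k^2}\dd k,
\]
so $\re f_0(\sigma)-\pi\min\{\sigma,0\}$ is smooth on $\R$. Inserting \eqref{eq:expansion}, we write $W=Z_0+H$ on $I\times\mathcal N$, where
\begin{align*}
Z_0={}&\pi\alpha_0\min\{s-2+r,0\}+\re\big(\alpha_1f_1(s-2+r)\big)\\
&+\re\sum_{j=0}^1\big(\beta_jf_j(s-2-r)-\gamma_jf_j(s-6+\varrho)\big).
\end{align*}
The remainder $H$ has three parts. The rest of the $\alpha_0$ term is smooth. The $\mu_j$ terms are smooth, since $s-6-\varrho\le-\frac14$ on their support. The contribution of $E_k$ lies in $H^3(I\times\mathcal N)$ by Plancherel's theorem, since derivatives of order at most three of $e^{iks}k^{-2}E_k$ are $O(k^{-1})$. Thus $H\in H^3(I\times\mathcal N)$.

By \eqref{eq:matching}, $Z_0$ vanishes on $I\times\partial\Omega$. Let $\chi\in C^\infty(\overline\Omega)$ equal one near $\partial\Omega$ and vanish where $\delta\ge\eps/2$. We set
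\[
Z=W-\chi H=\chi Z_0+(1-\chi)W,\qquad g=\pi\chi\alpha_0\in C^\infty(\overline\Omega).
\]
By \eqref{eq:Wreg}, we have $Z\in L^2(I;H_0^1(\Omega))\cap H^1(I;L^2(\Omega))$ and $\Box Z\in H^1(I;L^2(\Omega))$. Also, $W-Z=\chi H$ is bounded, because $H^3$ embeds into $L^\infty$ in dimension four.

\medskip\noindent
\emph{Step 4: Initial values.}
Integrating first in $k$ expresses $W$ as an integral, over $\theta$ or $\omega$, of the functions $\int_1^\infty e^{ik\sigma}k^{-p}\dd k$ with $p\in\{1,\frac32,2,\frac52\}$. These are evaluated at
\[
\sigma=s-2-\tilde x\cdot\theta\qquad\text{or}\qquad\sigma=s-6-(x-x_*)\cdot\omega.
\]
For $p=1$, the exchange of integrals is justified by dominated convergence, since the truncated integrals are bounded by $C(1+|\log|\sigma||)$. All four functions are smooth for $\sigma\ne0$. On the support of $1-\chi$, the function $r$ stays away from $2$, and $\varrho<4$. Hence $(1-\chi)W$ is smooth for small $s$.

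In $\chi Z_0$, the first term has the initial values $(r-2)g$ and $g$. The other terms lie in $C([0,1];H^2(\Omega))\cap C^1([0,1];H^1(\Omega))$, and their sum vanishes on $\partial\Omega$. Consequently,
\[
Z(0)\in H^2(\Omega)\cap H_0^1(\Omega)\subset D(A),\qquad\partial_sZ(0)-g\in H_0^1(\Omega).
\]
Applying \eqref{eq:wavereg} to $w-Z$ shows that $w-Z$, and therefore $w-W$, is bounded on $I\times\Omega$.

\medskip\noindent
\emph{Step 5: The focus.}
We have $|U_k|\le Ck^{1/2}$, and the part of $V_k$ containing $a_1$ is bounded uniformly in $k$. Both give bounded contributions to $W$. Hence
\[
W(s,x)=\frac1{2\pi}\int_{S^2}a_0(\omega)\int_1^\infty\frac{\cos\big(k(s-6-(x-x_*)\cdot\omega)\big)}{k}\dd k\dd\omega+O(1).
\]
For $0<|\sigma|\le1$ we have $\int_1^\infty k^{-1}\cos(k\sigma)\dd k=-\log|\sigma|+O(1)$. Here $|\sigma|\le|s-6|+|x-x_*|$. Since $a_0\ge0$ has a positive integral, the lemma follows. \qed

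\end{document}
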